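# Constant relative errors without hybrid steps: proximal point and augmented Lagrangian methods in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We present a proximal point method for maximal monotone operators in superreflexive Banach spaces, and the associated augmented Lagrangian method for cone-constrained convex optimization. Every subproblem may be solved with a fixed relative error $\sigma<1$, and no projection or extragradient step is made: the proximal center is a prescribed average of past iterates. Suppose that a zero (respectively a KKT-pair) exists and that the regularization parameters stay in a compact subset of $(0,\infty)$. Then a residual below $\varepsilon$ is reached after a number of subproblems which is quasi-polynomial in $1/\varepsilon$, and polynomial in UMD spaces such as $\mathcal L^p$, $1<p<\infty$. With restarts, convergence is strong and linear under an error bound. Conversely, let $\sigma>0$ and let the space be reflexive but not superreflexive. Then no deterministic method which sees only such inexact solutions has a rate that is uniform over the maximal monotone operators with a zero in the unit ball.

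**Keywords:** Augmented Lagrangian, proximal point method, relative errors, superreflexive spaces.
**Mathematics Subject Classification:** 90C25, 90C48, 47H05, 46B20.

## 1 Introduction

Let $B_1$ and $B_2$ be real reflexive Banach spaces and $K\subset B_2$ a nonempty closed convex cone. The problem which motivates this paper is

$$\min g(x)\quad\text{s.t. } -G(x)\in K, \tag{1}$$

with $g:B_1\to\mathbb R$ convex and $G:B_1\to B_2$ convex for the order induced by $K$. Since [22], augmented Lagrangian methods for (1) have been studied as proximal point methods for the problem

$$\text{find } z\in B \text{ such that } 0\in T(z), \tag{2}$$

where $T:B\to\mathcal P(B^*)$ is maximal monotone. In a Hilbert space, the proximal step from a center $p$ solves $0\in T(z)+\lambda(z-p)$. A natural criterion for an approximate solution is

$$v\in T(z),\qquad \|v+\lambda(z-p)\|\le\sigma\lambda\|z-p\|. \tag{3}$$

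The analysis in [21] needs summable tolerances $\sigma_k$, and with a constant $\sigma$ the iteration may diverge [6]. Solodov and Svaiter [23], [24] restored convergence for constant $\sigma<1$ by adding a *hybrid step*. This is either a projection onto a hyperplane with normal $v$ or the extragradient step $p-\lambda^{-1}v$. Complexity bounds for such methods are given in [1], and a related augmented Lagrangian method in [5].

Augmented Lagrangian methods for (1) were studied in [26] for hilbertian $B_2$ and in [3] for $B_2=\mathcal L^p$. Iusem and Gárciga Otero carried the hybrid methods to Banach spaces by means of Bregman distances [10], and applied them to general cones in [11]. Their projection method requires a more restrictive criterion than (3), which in a Hilbert space has $\|z-p\|^2$ on the right hand side. Convergence of the whole sequence needs a weakly continuous gradient of the regularizing function, a condition avoided in [7] by further projections. The rates in [11] are limited to Hilbert spaces.

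All hybrid steps use the vector $v$ itself, so they assume that $T$ is evaluated exactly. In function spaces one often has only a bound on the norm of a residual, and this makes a difference. Let $T$ be $s$ times the rotation by $\pi/2$ in $\mathbb R^2$, and let $\lambda=1$. A relative error $\sigma$ in $v$ lets the extragradient step multiply the distance to the solution by $(1+\sigma s)/\sqrt{1+s^2}$, which exceeds $1$ for small $s>0$. Relative errors in the evaluations were considered in [25], for Lipschitz continuous, quasi-strongly monotone equations in $\mathbb R^n$. The tolerance obtained there tends to zero as the condition number grows.

In this paper we determine the reflexive spaces in which constant relative errors can be tolerated, at a uniform rate, without knowledge of $v$. They are exactly the superreflexive ones. In the positive results below we assume that solutions exist and that the regularization parameters are bounded and bounded away from zero.

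- In a superreflexive space, the Banach space version of (3) can be used with any $\sigma<1$ and no hybrid step, provided that the center is a suitable convex combination of past iterates. After $N$ subproblems, an explicitly selected iterate has residual $O(\exp(-c(\ln N)^{1/q}))$, where $q$ depends on the space. In UMD spaces the bound is $O(N^{-c})$ (Theorem 1 and Corollary 1).
- For differentiable data and uniformly convex, uniformly smooth $B_1$ and $B_2$, this gives an augmented Lagrangian method for (1) with the same rates (Theorem 2).
- With restarts, the iterates are bounded and their weak accumulation points are solutions. Under an error bound they converge strongly and linearly (Theorem 3). Strong convergence can also be forced without an error bound, by a scheme of theoretical interest only (Theorem 4).
- If the space is not superreflexive and $\sigma>0$, no deterministic method which sees only the inexact solutions has a uniform rate for (2) (Theorem 5).
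- In the projection method of [11], the criterion of [23] cannot be restored unless the space is isomorphic to a Hilbert space (Theorem 6).

Several ingredients come from elsewhere. Our weights are those of a discrete fractional derivative [16], with the remaining weight placed on the initial point, as in [8]. Testing a monotone feedback law against a noncausal multiplier is the idea of [27]. The use of the Hilbert transform in time to obtain coercivity goes back to [13]. Here the multiplier differs from the fractional derivative by the exponential of a damped Hilbert transform, and the geometry of the space enters the main estimate only through the norm of that transform.

## 2 Preliminary results

Throughout, $B$ is a real reflexive Banach space and $J=\partial(\frac12\|\cdot\|^2)$ is its duality mapping. Thus $w\in J(z)$ means that $\langle w,z\rangle=\|z\|^2=\|w\|^2$. For maximal monotone $T$, $p\in B$ and $\lambda>0$, the inclusion $0\in T(z)+\lambda J(z-p)$ has a solution [20]. We denote by $S$ the shift $(S\xi)_k=\xi_{k-1}$ on $\ell^2(\mathbb Z;B)$.

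A space is *superreflexive* if it admits an equivalent uniformly convex norm. We will use the following facts.

S1: Superreflexivity passes to duals, to finite products and to $\ell^2(\mathbb Z;B)$ (see [19]).

S2: If $X$ is superreflexive, there exist $q\ge2$ and an equivalent norm $|\cdot|$ such that $|\frac12(\xi+\xi')|^q+\|\xi-\xi'\|^q\le\frac12(|\xi|^q+|\xi'|^q)$ for all $\xi,\xi'\in X$ [18].

S3: If $B$ is not superreflexive, then for each $n$ there exist $\xi_1,\dots,\xi_n$ in the unit ball of $B$ and $\phi_1,\dots,\phi_n$ in the unit ball of $B^*$ such that $\langle\phi_i,\xi_j\rangle=1/2$ for $i\le j$ and $\langle\phi_i,\xi_j\rangle=0$ for $i>j$ [12].

S4: If $B$ is a UMD space (one with unconditional martingale differences), the discrete Hilbert transform $\sum_{j\ne0}S^j/j$ is bounded on $\ell^2(\mathbb Z;B)$ [2]. UMD spaces are superreflexive, and the class is stable under duals and finite products. It contains the Lebesgue, Sobolev and Schatten spaces with exponent in $(1,\infty)$ (see [9]).

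For an integer $N\ge2$ we always write $\rho=N^{-1/N}$. Since $(1-1/N)^N\ge1/4\ge N^{-2}$ and $\max_{t\ge1} t^{-3/4}\ln t<1/2$, we have

$$N^{-1}\le1-\rho^2\le2N^{-1}\ln N\le N^{-1/4}. \tag{4}$$

Let $h_N$ be the norm on $\ell^2(\mathbb Z;B)$ of

$$H=\sum_{j\ge1}\frac{\rho^j}{j}\,(S^j-S^{-j}).$$

In every space $h_N=O(\ln N)$. Improvements of the following kind are known (see [19]), and we include a proof of the form that we need.

**Proposition 1.** *If $B$ is superreflexive, there exist $C>0$ and $q\in[1,\infty)$ such that $h_N\le C(\ln N)^{1-1/q}$ for all $N\ge2$. If $B$ is UMD, one can take $q=1$.*

**Proof.** Let $B$ be UMD. The number $\rho^{|k-l|}$ is the mean of $\cos kt\cos lt+\sin kt\sin lt$ with respect to the Poisson kernel. Hence $h_N$ is at most twice the norm of the operator in S4.

In the general case, apply S2 to $X=\ell^2(\mathbb Z;B)$ and put $\Phi(\xi)=\sup_{n\in\mathbb Z}|S^n\xi|^q$. This function is convex and invariant under $S$. It satisfies $0\le\Phi\le C_0\|\cdot\|^q$ for some $C_0$, and the inequality in S2 holds with $\Phi$ in place of $|\cdot|^q$. Fix $\xi$ with $\|\xi\|=1$ and define

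$$E_l=l^{-1}(I+S+\dots+S^{l-1}),\qquad \varphi_l=\Phi(E_l\xi),\qquad t_l=\|(I-S^l)E_l\xi\|.$$

Since $E_{2l}=\frac12(E_l+S^lE_l)$, we get $t_l^q\le\varphi_l-\varphi_{2l}$. Convexity gives $\varphi_{2l+1}\le\varphi_{2l}+\varphi_1/(2l)$. Therefore

$$t_l^q\le\varphi_l-\tfrac12(\varphi_{2l}+\varphi_{2l+1})+\varphi_1/(4l).$$

Let $\bar t_i$ and $\bar\varphi_i$ be the means of $t_l$ and $\varphi_l$ over $2^i\le l<2^{i+1}$. Then $\bar t_i^{\,q}\le\bar\varphi_i-\bar\varphi_{i+1}+2^{-i-2}\varphi_1$, so that $\sum_{i\ge0}\bar t_i^{\,q}\le2C_0$.

Next, let $D_l=l^{-1}\sum_{j=1}^l(S^j-S^{-j})=(S-S^{-l})E_l$. We have $\|D_l\|\le2$ and $\|D_l\xi\|\le t_l+2/l$. Summation by parts gives

$$H^{(n)}:=\sum_{j=1}^n\frac{S^j-S^{-j}}{j}=D_n+\sum_{l=1}^{n-1}\frac{D_l}{l+1}.$$

By Hölder's inequality,

$$\|H^{(n)}\xi\|\le4+\sum_{0\le i\le\log_2n}\bar t_i\le C_1(1+\ln n)^{1-1/q}.$$

Finally, $H=\rho\sum_{n\ge1}(1-\rho)\rho^{n-1}H^{(n)}$. The weights $(1-\rho)\rho^{n-1}$ form a probability distribution with mean $(1-\rho)^{-1}\le2N$. Jensen's inequality yields $h_N\le C_1(1+\ln2N)^{1-1/q}$. □

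We give $B^N$ the norm $(\sum_k\|\xi_k\|^2)^{1/2}$ and let real $N\times N$ matrices act on it in the usual way. For $\beta\in(0,1/2]$, write $(1-t)^\beta=1-\sum_{j\ge1}\gamma_jt^j$. The $\gamma_j$ are positive, decreasing and add up to $1$. Let $S_N$ be the $N\times N$ matrix with ones just below the diagonal and zeroes elsewhere, and define

$$A=(I-\rho S_N)^\beta=I-\sum_{j\ge1}\gamma_j\rho^jS_N^j,\qquad w=(\rho^{-1},\dots,\rho^{-N}). \tag{5}$$

**Proposition 2.**

*i) Let $T$ be monotone, $0\in T(z^*)$ and $v^k\in T(\tilde z^k)$ $(1\le k\le N)$. Put $u_k=w_kv^k$ and $y_k=w_k(\tilde z^k-z^*)$. Then $\sum_k\langle u_k,(A^{\top}Ay)_k\rangle\ge0$.*

*ii) If $\delta\in(0,1]$ and $\beta h_N\le\delta/6$, then $\|A^{\top}\xi-A\xi\|\le\frac\delta4\|A\xi\|$ for all $\xi\in B^N$.*

**Proof.** i) Let $P=A^{\top}A$. For $i\ge1$ and $k+i\le N$,

$$P_{k,k+i}=-\gamma_i\rho^i+\sum_{j=1}^{N-k-i}\gamma_j\gamma_{i+j}\rho^{i+2j}\le0,$$

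because $\gamma_{i+j}\le\gamma_i$ and $\sum_j\gamma_j=1$. Also $(Aw)_k=w_ks_k$, where $s_k=1-\sum_{j<k}\gamma_j\rho^{2j}$ is positive and decreasing in $k$. Hence

$$(Pw)_k=w_k\Big(s_k-\sum_{j=1}^{N-k}\gamma_js_{k+j}\Big)\ge0.$$

Since $P$ is symmetric, the sum in the statement equals

$$\sum_kw_k(Pw)_k\langle v^k,\tilde z^k-z^*\rangle+\sum_{k<l}(-P_{kl})w_kw_l\langle v^k-v^l,\tilde z^k-\tilde z^l\rangle,$$

and all these terms are nonnegative.

ii) On $\ell^2(\mathbb Z;B)$ define

$$A_\pm=(I-\rho S^{\pm1})^\beta=\exp\Big(-\beta\sum_{j\ge1}\rho^jS^{\pm j}/j\Big).$$

Then $A_-=e^{\beta H}A_+$. Extend $\xi$ by zero outside $\{1,\dots,N\}$. As $e^{\delta/6}-1\le\delta/5$,

$$\|A_-\xi-A_+\xi\|\le\tfrac\delta5\|A_+\xi\|. \tag{6}$$

The restrictions of $A_+\xi$ and $A_-\xi$ to $\{1,\dots,N\}$ are $A\xi$ and $A^{\top}\xi$. Moreover, $A_+\xi$ vanishes for $k\le0$ and $A_-\xi$ vanishes for $k>N$. By (6), the part of $A_+\xi$ with $k>N$ has norm at most $\frac15\|A_+\xi\|$. Thus $\|A_+\xi\|\le\frac54\|A\xi\|$, and the result follows from (6). □

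## 3 Inexact methods with averaged centers

### 3.1 A proximal point method

Let $T:B\to\mathcal P(B^*)$ be maximal monotone and put $Z=T^{-1}(0)$. Fix constants $0<m\le M$ and $\tau\ge0$ such that

$$\delta:=m/M-\tau>0.$$

We call $z$ an *admissible step from $p$* if there exist $\tilde z\in B$ and $v\in T(\tilde z)$ with

$$\langle v,p-\tilde z\rangle\ge m\|p-\tilde z\|^2,\qquad\|v\|\le M\|p-\tilde z\|,\qquad\|z-\tilde z\|\le\tau\|p-\tilde z\|. \tag{7}$$

The pair $(\tilde z,v)$ only has to exist, and the updates below do not use it. Since $\delta\le1-\tau$, (7) implies

$$\|z-\tilde z\|\le\delta^{-1}\|z-p\|,\qquad\|v\|\le M\delta^{-1}\|z-p\|. \tag{8}$$

The main example is the Banach space version of (3):

$$v\in T(\tilde z),\qquad\|v-\lambda w\|\le\sigma\lambda\|p-\tilde z\|\quad\text{for some }w\in J(p-\tilde z), \tag{9}$$

with $\sigma\in[0,1)$ and $0<\underline\lambda\le\lambda\le\bar\lambda$. It gives the first two inequalities in (7) with

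$$m=(1-\sigma)\underline\lambda,\qquad M=(1+\sigma)\bar\lambda. \tag{10}$$

With $\tau=0$, every $\sigma<1$ is allowed. With $\sigma=0$ and constant $\lambda$, the distance from $z$ to the exact solution may be any fixed fraction $\tau<1$ of the length of the exact step. Exact solutions are admissible for the constants (10), so admissible steps exist.

**Algorithm I.**

1. Choose $z^0\in B$, $N\ge2$ and $\beta\in(0,1/2]$. Put $\mu=(1-\rho^2)^{2\beta}$ and define $c_j\ge0$ by $(1-t)^{2\beta}=1-\sum_{j\ge1}c_jt^j$.

2. For $k=1,\dots,N$, take as $z^k$ any admissible step from

$$p^k=z^0+\sum_{j=1}^{k-1}c_j\rho^{2j}(z^{k-j}-z^0). \tag{11}$$

3. Choose $k\in\{1,\dots,N\}$ minimizing $\|z^k-p^k\|^2+\mu^2\|z^k-z^0\|^2$. Return $\hat z=z^k$ and $r=\|z^k-p^k\|$.

The coefficients satisfy $c_1=2\beta$ and $c_{j+1}=c_j(j-2\beta)/(j+1)$. They add up to $1$, so $p^k$ is a convex combination of $z^0,\dots,z^{k-1}$.

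### 3.2 An augmented Lagrangian method

For problem (1) we assume the following.

(A1) $g$ is convex, $G$ is $K$-convex, and both are Fréchet differentiable.

(A2) $B_1$ and $B_2$ are uniformly convex and uniformly smooth.

Any pair of superreflexive spaces satisfies (A2) after renorming (see [19]). Let $K^*$ be the positive dual cone of $K$ and let $L(x,y)=g(x)+\langle y,G(x)\rangle$. We take $B=B_1\times B_2^*$ with the norm $(\|x\|^2+\|y\|^2)^{1/2}$, so that $J$ acts componentwise. The saddle-point operator

$$T_L(x,y)=\big(L'_x(x,y),\,-G(x)+N_{K^*}(y)\big)$$

is maximal monotone, and its zeroes are the KKT-pairs of (1) ([11], Proposition 5). The normal cone at $y\in K^*$ is $N_{K^*}(y)=\{-s:s\in K,\ \langle y,s\rangle=0\}$.

We use the augmented Lagrangian

$$\bar L(x,\bar y,\lambda)=\max_{y\in K^*}\Big\{L(x,y)-\frac\lambda2\|y-\bar y\|^2\Big\}, \tag{12}$$

and denote the unique maximizer by $Q(x,\bar y,\lambda)$. For hilbertian $B_2$, (12) is the functional of [26]. In other spaces it differs from that of [11], which corresponds to a Bregman distance in (12). For $K=\{0\}$ we have $Q=\bar y+\lambda^{-1}J(G(x))$. For $K=\mathcal L^p_+$ and $\bar y\ge0$ we have $Q=\max\{0,\bar y+t\,|G(x)|^{p-1}\operatorname{sign}G(x)\}$ for some scalar $t\ge0$.

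**Algorithm II.**

1. Choose $\sigma\in[0,1)$, $0<\underline\lambda\le\bar\lambda$ and $\tau\in[0,m/M)$, with $m$, $M$ as in (10). Choose $z^0=(x^0,y^0)$, $N$ and $\beta$ as in Algorithm I.

2. For $k=1,\dots,N$, define $p^k=(\bar x^k,\bar y^k)$ by (11) and choose $\lambda_k\in[\underline\lambda,\bar\lambda]$. Find $z^k=(x^k,y^k)$ such that

$$\|L'_x(x^k,\tilde y^k)+\lambda_kJ(x^k-\bar x^k)\|\le\sigma\lambda_k\Delta_k,\qquad\|y^k-\tilde y^k\|\le\tau\Delta_k, \tag{13}$$

where $\tilde y^k=Q(x^k,\bar y^k,\lambda_k)$ and $\Delta_k=\|(x^k,\tilde y^k)-p^k\|$.

3. Select the output as in Algorithm I.

The vector in the first norm of (13) is a subgradient at $x^k$ of the doubly augmented Lagrangian $\bar L(\cdot,\bar y^k,\lambda_k)+\frac{\lambda_k}2\|\cdot-\bar x^k\|^2$. Thus (13) asks for an approximate minimizer of this function, followed by an approximate multiplier update.

**Proposition 3.** *Under (A1)–(A2), Algorithm II is well defined and is an instance of Algorithm I for $T=T_L$.*

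**Proof.** The optimality condition for (12) says that $\tilde y^k=Q(x^k,\bar y^k,\lambda_k)$ if and only if

$$\lambda_kJ(\bar y^k-\tilde y^k)\in-G(x^k)+N_{K^*}(\tilde y^k).$$

Hence, with $\tilde z^k=(x^k,\tilde y^k)$,

$$v^k:=\big(L'_x(x^k,\tilde y^k),\,\lambda_kJ(\bar y^k-\tilde y^k)\big)\in T_L(\tilde z^k). \tag{14}$$

The first inequality in (13) is (9) for this pair, and the second is the last inequality in (7). The solution of $0\in T_L(z)+\lambda_kJ(z-p^k)$ makes both left hand sides in (13) vanish. □

## 4 Convergence analysis of Algorithms I and II

All our positive results rest on the following estimate. We write $d_0=d(z^0,Z)$.

**Theorem 1.** *Suppose that $Z\ne\emptyset$ and $\beta h_N\le\delta/6$. For any choice of admissible steps, the output of Algorithm I satisfies*

$$r\le23\,\delta^{-1}N^{-\beta/2}d_0,\qquad\|\hat z-z^0\|\le23\,\delta^{-1}d_0. \tag{15}$$

**Proof.** The set $Z$ is closed and convex, so there exists $z^*\in Z$ with $\|z^0-z^*\|=d_0$. Let $(\tilde z^k,v^k)$ be a pair associated with $z^k$ by (7). Put $g_k=1-\sum_{j<k}c_j\rho^{2j}$. With $A$ and $w$ as in (5), define

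$$a_k=w_k(p^k-\tilde z^k),\qquad e_k=w_k(z^k-\tilde z^k),\qquad b_k=w_kg_k(z^0-z^*),$$

and take $u$, $y$ as in Proposition 2(i). By (7),

$$\langle u,a\rangle\ge m\|a\|^2,\qquad\|u\|\le M\|a\|,\qquad\|e\|\le\tau\|a\|. \tag{16}$$

Let $W=I-A^2=\sum_{j\ge1}c_j\rho^jS_N^j$. Then

$$\|W\|\le1-(1-\rho)^{2\beta}\le1-\mu/2. \tag{17}$$

Subtract $z^*$ from (11), multiply by $w_k$, and use $w_k\rho^{2j}=\rho^jw_{k-j}$. We obtain $a+y=b+W(y+e)$, that is,

$$A^2y=-a+We+b.$$

By Proposition 2(ii) with $\xi=Ay$, we have $A^{\top}Ay=A^2y+\zeta$, where

$$\|\zeta\|\le\tfrac\delta4\|A^2y\|\le\tfrac\delta4(2\|a\|+\|b\|).$$

Proposition 2(i) and (16) now give

$$0\le\langle u,A^{\top}Ay\rangle\le-m\|a\|^2+M\|a\|\Big(\tau\|a\|+\frac\delta2\|a\|+\frac54\|b\|\Big).$$

Since $m/M-\tau=\delta$, it follows that

$$\|a\|\le\frac5{2\delta}\|b\|. \tag{18}$$

Next we estimate $b$. We have $g_k=\mu+\sum_{j\ge k}c_j\rho^{2j}\le\mu+\rho^{2k}$ and $w_k\rho^{2k}=\rho^{N+1}w_{N+1-k}$. By (4), $\rho^{N+1}\le1/N\le\mu$. Hence $\|b\|\le2\mu d_0\|w\|$, and (18) yields

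$$\|a\|\le5\delta^{-1}\mu d_0\|w\|.$$

Finally, put $x_k=w_k(z^k-z^0)$. By (11), $x-Wx=e-a$, so (17) gives $\mu\|x\|\le2\|e-a\|$. Also $(e-a)_k=w_k(z^k-p^k)$ and $\|e-a\|\le2\|a\|$. Therefore

$$\sum_{k=1}^Nw_k^2\big(\|z^k-p^k\|^2+\mu^2\|z^k-z^0\|^2\big)\le20\|a\|^2\le500\,\delta^{-2}\mu^2d_0^2\sum_{k=1}^Nw_k^2.$$

For the index chosen in step 3, the expression in parentheses is thus at most $(23\delta^{-1}\mu d_0)^2$. By (4), $\mu\le N^{-\beta/2}$, and (15) follows. □

**Corollary 1.** *Let $B$ be superreflexive, $Z\ne\emptyset$, and $\beta=\min\{1/2,\ \delta(\ln N)^{1/q-1}/(6C)\}$, with $C$ and $q$ as in Proposition 1. There exists $c>0$, depending only on $B$, such that the pair $v\in T(\tilde z)$ associated with the output of Algorithm I satisfies*

$$\|\hat z-\tilde z\|\le\varepsilon_Nd_0,\qquad\|v\|\le M\varepsilon_Nd_0,\qquad\text{where }\ \varepsilon_N=23\,\delta^{-2}\exp\big(-c\,\delta(\ln N)^{1/q}\big).$$

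*If $B$ is UMD, this holds with $q=1$, so that $\varepsilon_N=23\,\delta^{-2}N^{-c\delta}$. If $\tau=0$, then $\tilde z=\hat z$.*

**Proof.** By Proposition 1, $\beta h_N\le\delta/6$. Combine (15) and (8). □

**Theorem 2.** *Assume (A1)–(A2) and that (1) has a KKT-pair $(x^*,y^*)$. Run Algorithm II with $\beta$ as in Corollary 1, and let $k$ be the selected index. Then $\tilde y^k\in K^*$, and there exists $s\in K$ such that*

$$\langle\tilde y^k,s\rangle=0,\qquad\|L'_x(x^k,\tilde y^k)\|^2+\|G(x^k)+s\|^2\le(M\varepsilon_Nd_0)^2. \tag{19}$$

*Moreover, $|g(x^k)-g(x^*)|=O(\varepsilon_N)$. If $B_1$ and $B_2$ are UMD, these bounds hold with $\varepsilon_N=23\,\delta^{-2}N^{-c\delta}$.*

**Proof.** By S1 and S4, $B$ is superreflexive, and it is UMD when $B_1$ and $B_2$ are. The second component of $v^k$ in (14) equals $-G(x^k)-s$ for some $s\in K$ with $\langle\tilde y^k,s\rangle=0$. So (19) follows from Proposition 3 and Corollary 1.

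For the objective values, use $L(x^k,y^*)\ge g(x^*)\ge L(x^*,\tilde y^k)$ and the convexity of $L(\cdot,\tilde y^k)$ to get

$$-\langle y^*,G(x^k)+s\rangle\le g(x^k)-g(x^*)\le\langle L'_x(x^k,\tilde y^k),x^k-x^*\rangle-\langle\tilde y^k,G(x^k)+s\rangle.$$

By (15) and (8), $(x^k,\tilde y^k)$ is bounded independently of $N$, so both outer terms are $O(\varepsilon_N)$. □

**Remark.** The norm in the proximal term may change arbitrarily from one subproblem to the next. If these norms are uniformly equivalent, (9) still implies the first two inequalities in (7) with fixed $m$ and $M$. In contrast, the variable metric analysis of [4] restricts the variation of the metrics by a summability condition.

### 4.1 Restarts, linear convergence and strong convergence

We now pass from finite runs to infinite sequences. By Proposition 3, the results of this subsection also apply to Algorithm II, with $Z$ the set of KKT-pairs. Take $\{\beta_n\}\subset(0,1/2]$ such that

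$$n\beta_n\to\infty,\qquad\beta_nh_{2^n}\le\delta/6\ \text{ for all large }n. \tag{20}$$

By Proposition 1, $\beta_n=\min\{1/2,\ n^{-1}\ln(n+1)\}$ satisfies (20) in every superreflexive space and for every $\delta$. This choice needs no knowledge of the constants of the space or of the error level. An *$n$-run* will be a run of Algorithm I with $N=2^n$ and $\beta=\beta_n$.

**Algorithm III.**

1. Choose $z^0\in B$ and set $n=1$.

2. (Stage $n$.) Let $(u^1,r_1)$ be the output of an $n$-run from $z^0$. Accept $u^1$ and set $j=1$.

3. Let $(u^{j+1},r_{j+1})$ be the output of an $n$-run from $u^j$. If $r_{j+1}\le r_j/2$ and $\|u^{j+1}-u^j\|\le2^{-j}$, accept $u^{j+1}$, increase $j$ by one and repeat this step. Otherwise increase $n$ by one and go to step 2.

We will consider the following error bound. It holds, in particular, when $T^{-1}$ is Lipschitz continuous at zero, which is the assumption used for the rates in [11].

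(EB) For each bounded $D\subset B$ there exist $\theta,\varepsilon>0$ such that $d(z,Z)\le\theta\|v\|$ whenever $z\in D$, $v\in T(z)$ and $\|v\|\le\varepsilon$.

**Theorem 3.** *Let $B$ be superreflexive and $Z\ne\emptyset$, and assume (20). Then*

*i) the sequence of points accepted by Algorithm III is bounded, and all its weak accumulation points belong to $Z$;*

*ii) under (EB), this sequence converges strongly to a point of $Z$, R-linearly in the number of subproblems.*

**Proof.** Put $\eta_n=23\delta^{-1}2^{-n\beta_n/2}$, so that $\eta_n\to0$.

i) If some stage never ends, its points form a Cauchy sequence and $r_j\to0$. Otherwise each stage is finite. By Theorem 1, for large $n$ the points accepted in stage $n$ lie within $23\delta^{-1}d_0+1$ of $z^0$ and satisfy

$$r_j\le2^{1-j}\eta_nd_0. \tag{21}$$

In both cases the accepted points $u$ form a bounded sequence along which $r\to0$. By (8), the associated pairs $v\in T(\tilde u)$ satisfy $u-\tilde u\to0$ and $v\to0$. The graph of $T$ is sequentially closed for weak convergence in $B$ and strong convergence in $B^*$, which proves (i).

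ii) Suppose that every stage ends. By the proof of (i), (8) and (EB), there exists $\theta'$ such that $d(u^j,Z)\le\theta'r_j$ for all points accepted in sufficiently late stages. In such a stage, Theorem 1 gives

$$r_{j+1}\le\eta_n\theta'r_j,\qquad\|u^{j+1}-u^j\|\le23\delta^{-1}\theta'r_j.$$

By (21), for large $n$ both tests in step 3 succeed for every $j$, a contradiction. So some stage $n$ never ends. Its points converge to some $u^\infty\in Z$, with $\|u^j-u^\infty\|\le2^{1-j}$, and each of them costs $2^n$ subproblems. □

The next result shows that admissible steps carry enough information for strong convergence without (EB). The method in its proof is an exhaustive search and is not meant for computation.

**Theorem 4.** *If $B$ is superreflexive, there exists a deterministic method which has access to $T$ only through admissible steps, and whose iterates converge strongly to a point of $Z$ whenever $Z\ne\emptyset$.*

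**Proof.** Choose $\{\beta_n\}$ so that (20) holds, with the inequality valid for all $n$. Build a list of points $\omega_1=z^0,\omega_2,\dots$ by interleaving two families of tasks so that each task is eventually performed:

- for each listed $\omega_i$ and each $n$, make one $n$-run from $\omega_i$ and list its output $\omega_{i,n}$;
- list every rational convex combination of listed points.

Let $R_i=\sup_n\|\omega_{i,n}-\omega_i\|$. By Theorem 1 and (8), $\{\omega_{i,n}\}_n$ has a weak accumulation point in $Z$, and

$$d(\omega_i,Z)\le R_i\le23\delta^{-1}d(\omega_i,Z).$$

By Mazur's lemma, for each $i$ and each $\varepsilon>0$ there is an index $i'$ with $\|\omega_{i'}-\omega_i\|\le R_i$ and $R_{i'}\le\varepsilon$. We can therefore define $i_1$ as the least $i$ with $R_i\le1/2$, and $i_{j+1}$ as the least $i$ with

$$R_i\le2^{-j-1},\qquad\|\omega_i-\omega_{i_j}\|\le2^{-j}.$$

The sequence $\{\omega_{i_j}\}$ converges strongly to some $z^*\in Z$.

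After $t$ tasks the method knows the maximum $R_i(t)$ of $\|\omega_{i,n}-\omega_i\|$ over the completed runs, taken as $0$ if there are none. It applies the rule above to the current list, with $R_i(t)$ in place of $R_i$, until $t$ indices have been chosen or no index qualifies. Its $t$-th iterate is the last point chosen, or $z^0$ if there is none.

Since $R_i(t)$ increases to $R_i$, induction on $j$ shows that the first $j$ indices chosen are $i_1,\dots,i_j$ for all large $t$. The $t$-th iterate then lies within $2^{1-j}$ of $\omega_{i_j}$. Hence the iterates converge to $z^*$. □

Let us compare these results with those of [11]. Conditions H2 and H3 there make the regularizing function bounded and uniformly convex on balls, which forces superreflexivity by the tree characterization in [12]. Up to renorming, we therefore cover all the spaces of the main theorem of [11]. We remove the hybrid step and the square in the error criterion, and we obtain rates outside Hilbert spaces. On the other hand, our methods store all the iterates of a run and need $\lambda_k$ bounded away from zero. The exponent $c\delta$ is small, and we do not claim that it is optimal.

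## 5 Necessary conditions on the space

### 5.1 Uniform rates require superreflexivity

Fix $\sigma\in(0,1)$. An *$N$-step method* is a deterministic rule of the following kind. For $k=1,\dots,N$ it chooses $p^k\in B$ and $\lambda_k\ge1$ as arbitrary functions of $z^1,\dots,z^{k-1}$. It then receives a point $z^k$ such that (9) holds, for some $v$, with $p=p^k$, $\lambda=\lambda_k$ and $\tilde z=z^k$. Finally it returns a point $\hat z$, again an arbitrary function of the answers.

The method *has accuracy $\varepsilon$* if $T(\hat z)$ contains an element of norm at most $\varepsilon$, for every maximal monotone $T$ with a zero in the unit ball and for all valid answers.

The lower bound uses a resisting oracle, as in [17]. The operators are built from the increments of a running maximum, as in Skorokhod's reflection problem.

**Lemma 1.** *Let $\ell_1,\ell_2,\dots$ be affine functions on $B$ whose linear parts $\psi_j$ have norm at most $1$, and let $\kappa>0$. Put $Y_0=0$, $Y_j=\max\{Y_{j-1},\ell_j\}$ and*

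$$T_i(z)=\kappa\sum_{j=1}^i\big(Y_j(z)-Y_{j-1}(z)\big)\psi_j.$$

*Then*

*a) $T_i$ is maximal monotone;*

*b) $\|T_{i'}(z)-T_i(z)\|\le\kappa\,(Y_{i'}(z)-Y_i(z))$ for $0\le i\le i'$;*

*c) if $\|z^*\|\le1$ and $Y_i(z^*)=0$, then $T_i(z^*)=0$ and $\|T_i(z)\|\ge\kappa Y_i(z)^2/(2+2\|z\|)$ for all $z$.*

**Proof.** Let $y_j=Y_j-Y_{j-1}$. Then $y_j\ge0$, $Y_j-\ell_j\ge0$ and $y_j(Y_j-\ell_j)=0$. Denote by $\Delta$ the difference between the values at $z$ and at $z'$. These three relations give $\Delta y_j\,\Delta\ell_j\ge\Delta y_j\,\Delta Y_j$. Hence

$$\langle T_i(z)-T_i(z'),z-z'\rangle\ge\kappa\sum_{j=1}^i(\Delta Y_j-\Delta Y_{j-1})\Delta Y_j\ge\frac\kappa2(\Delta Y_i)^2. \tag{22}$$

So $T_i$ is monotone, and it is maximal because it is continuous on $B$. Item (b) is the triangle inequality. Item (c) follows from (b) and from (22) with $z'=z^*$. □

**Theorem 5.** *Let $B$ be reflexive and $\sigma\in(0,1)$.*

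*i) If $B$ is superreflexive, there exist $C'$ and $q$ such that for each $\varepsilon\in(0,1)$ some $N$-step method with $N\le\exp\big(C'(\ln(2/\varepsilon))^q\big)$ has accuracy $\varepsilon$. If $B$ is UMD, one can take $q=1$.*

*ii) If $B$ is not superreflexive, no $N$-step method has accuracy $\sigma/13000$, whatever the value of $N$.*

**Proof.** Item (i) is Corollary 1 with $z^0=0$, $\tau=0$ and $\lambda_k=1$.

For (ii), fix an $N$-step method and put $\kappa=\sigma/19$, $\eta=\sigma/1000$. Take $\xi_j$, $\phi_i$ as in S3, with $n$ to be chosen, and let $I_0=\{1,\dots,n\}$. We treat the output as a last center, $p^{N+1}=\hat z$. When the method produces $p^k$, we put $R_k=1+\|p^k\|$ and define $\ell_{2k-1}$, $\ell_{2k}$ and $I_k\subset I_{k-1}$ as follows.

Let $\ell_{2k-1}=\psi-1$, where $\|\psi\|=1$ and $\langle\psi,p^k\rangle=\|p^k\|$. Partition $\mathbb R$ into half-open intervals of length $\eta R_k$, with $1/4$ as an endpoint. One of these intervals contains $\langle\phi_i,p^k\rangle$ for all $i$ in a set $I'\subset I_{k-1}$ with at least $|I_{k-1}|/(2/\eta+2)$ elements.

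- If this interval lies to the right of $1/4$, let $i=\max I'$ and $\ell_{2k}=\phi_i$.
- Otherwise, let $i=\min I'$ and $\ell_{2k}=\frac12-\phi_i$.

Put $I_k=I'\setminus\{i\}$. If $k\le N$, answer with a solution $z^k$ of

$$T_{2k}(z^k)\in\lambda_kJ(p^k-z^k), \tag{23}$$

which exists by Lemma 1(a). This answer depends only on functions already chosen. If $n$ is large enough in terms of $N$ and $\eta$, all the sets $I_k$ are nonempty. At the end we put $T=T_{2N+2}$ and $z^*=\xi_j$ for some $j\in I_{N+1}$.

By S3, $\ell_{2k}(z^*)=0$ for all $k$, and clearly $\ell_{2k-1}(z^*)\le0$. Thus all the $Y_i$ vanish at $z^*$, and $T(z^*)=0$. It remains to show that $T(\hat z)$ is large and that the answers are valid for $T$.

With $i$ the index chosen for $p^k$, we have

$$\ell_{2k-1}(p^k)=R_k-2,\qquad\ell_{2k}(p^k)=\tfrac14+\big|\langle\phi_i,p^k\rangle-\tfrac14\big|.$$

At $p^k$, later functions with odd index are at most $R_k-2$. Those with even index come from $I_k$, so they are at most $\ell_{2k}(p^k)+\eta R_k$. Therefore

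$$Y_{2k}(p^k)\ge\max\{1/4,R_k-2\}\ge R_k/9,\qquad Y_{2N+2}(p^k)-Y_{2k}(p^k)\le\eta R_k. \tag{24}$$

The functions $Y_l$ are Lipschitz with constant $1$. By (24) and Lemma 1(c),

$$\|T_l(z)\|\ge\kappa R_k/684\qquad\text{if }2k\le l\le2N+2\text{ and }\|z-p^k\|\le R_k/18. \tag{25}$$

For $k=N+1$ this gives $\|T(\hat z)\|\ge\kappa/684>\sigma/13000$.

Now let $k\le N$ and $s=\|p^k-z^k\|$. Since $Y_l(z)\le1+\|z\|$, (23) and Lemma 1(b) give

$$s\le\lambda_ks=\|T_{2k}(z^k)\|\le\kappa(R_k+s).$$

Hence $s\le R_k/18$, and (25) gives $\kappa R_k\le684\lambda_ks$. By Lemma 1(b) and (24),

$$\|T(z^k)-T_{2k}(z^k)\|\le\kappa(\eta R_k+2s)\le(684\eta+2\kappa)\lambda_ks\le\sigma\lambda_ks.$$

In view of (23), this is (9) with $v=T(z^k)$. □

Item (ii) concerns general monotone operators and methods which do not receive $v$. We do not prove it for the subclass of saddle-point operators, nor for $\sigma=0$. We also leave open whether the UMD property is necessary for a polynomial bound in (i).

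### 5.2 The criterion of Solodov and Svaiter in the Bregman projection method

We end with the projection method of [11], called Algorithm PI there. Let $f:B\to\mathbb R$ be strictly convex and Fréchet differentiable. Given $z^k$, that method finds $\tilde z^k$ and $e^k$ with

$$v^k=\lambda_k[f'(z^k)-f'(\tilde z^k)]-e^k\in T(\tilde z^k).$$

It then takes as $z^{k+1}$ the Bregman projection of $z^k$ onto $\{z:\langle v^k,z-\tilde z^k\rangle=0\}$. Section 4.1 of [11] notes that the Banach space analysis did not accommodate the criterion of [23],

$$\|e^k\|\le\sigma\max\{\lambda_k\|z^k-\tilde z^k\|,\ \|v^k\|\}. \tag{26}$$

We show that no choice of $f$ removes this obstacle.

**Theorem 6.** *Suppose that $B$ is not isomorphic to a Hilbert space. For every $f$ as above and every $\sigma\in(0,1)$, there exist a continuous convex function $\varphi$ which attains its minimum and a point $z^0$ which does not minimize it, with the following property. The method above, with $T=\partial\varphi$, $\lambda_k=1$ and criterion (26), can generate the constant sequence $z^k=z^0$.*

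**Proof.** Put $\kappa=\sigma/2$. We first show that the inequality

$$\langle f'(z)-f'(z'),z-z'\rangle\ge\kappa\|f'(z)-f'(z')\|\,\|z-z'\|, \tag{27}$$

a strengthened form of monotonicity studied in [14], fails for some pair $z,z'$.

Suppose that it always holds, and let $E\ne\{0\}$ be a finite dimensional subspace. Inequality (27) is preserved when $f$ is restricted to $E$ and convolved with a smooth, compactly supported probability density. The resulting function is smooth and strictly convex, so its Hessian $P$ at some point is nonzero. The form $\omega(u)=\langle Pu,u\rangle$ satisfies $\omega(u)\ge\kappa\|Pu\|\|u\|$.

Take unit vectors $u,u'\in E$. Changing the sign of $u'$ if necessary, we may assume that $\|u+u'\|\ge1$. For $t\in[0,1]$, the point $u_t=tu+(1-t)u'$ then satisfies

$$\|u_t\|\ge\max\{|2t-1|,\ \tfrac12-|2t-1|\}\ge\tfrac14.$$

Hence $|\frac d{dt}\omega(u_t)|\le4\|Pu_t\|\le16\kappa^{-1}\omega(u_t)$, and $\omega(u)\le e^{16/\kappa}\omega(u')$ by Gronwall's inequality. So all finite dimensional subspaces of $B$ are uniformly isomorphic to Euclidean spaces. Then $B$ has type 2 and cotype 2, and is isomorphic to a Hilbert space by [15], a contradiction.

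Let $z^0,\tilde z$ violate (27), and put $w=f'(z^0)-f'(\tilde z)\ne0$. By the Hahn–Banach theorem there exists $e\in B^*$ with $\|e\|\le\kappa\|w\|$ and $\langle e,z^0-\tilde z\rangle=\langle w,z^0-\tilde z\rangle$. Then $v=w-e$ satisfies

$$v\ne0,\qquad\|e\|\le\sigma\|v\|,\qquad\langle v,z^0-\tilde z\rangle=0.$$

Take $\varphi(z)=\max\{0,\ 1+\langle v,z-\tilde z\rangle\}$. We have $v\in\partial\varphi(\tilde z)$ and $\varphi(z^0)=1>0=\min\varphi$. The choice $\tilde z^k=\tilde z$, $e^k=e$ satisfies (26). Since $z^0$ lies on the hyperplane, it is its own projection, and the same step can be repeated forever. □
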